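\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\joint}{\mathrm{joint}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\bd}{bd}

\title{A Sorting Proof of Consistency for Permutation-Based\\ Causal Discovery with Unknown Intervention Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
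We revisit the theorem of Squires, Wang and Uhler that the greedy algorithms UT-IGSP and JCI-GSP recover both the interventional Markov equivalence class of a causal DAG and the unknown intervention targets. The existing proof depends on Chickering's solution of Meek's conjecture and on the details of his construction. We give a short proof, under the same assumptions, that uses neither. It rests on one observation. In any ordering of the variables, take the first variable that is a true ancestor of an earlier one. In the minimal I-MAP of the ordering, this variable and its immediate predecessor are either non-adjacent or joined by a covered arrow. Insertion sort therefore leads to the true DAG by moves that the algorithms allow. Meek's conjecture itself follows in a few more lines.
\end{abstract}

\section{INTRODUCTION}

Experiments reveal causal directions that observation alone leaves open, but they often perturb more variables than the experimenter intended. A learning algorithm must then find the perturbed variables together with the causal \emph{directed acyclic graph} (DAG). \citet{SWU20} introduced two greedy searches over permutations for this task, UT-IGSP and JCI-GSP. Their main theorem states that, under a faithfulness assumption, neither search can stop at a wrong answer.

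Their proof is a chain of reductions. UT-IGSP is reduced to JCI-GSP. By the joint causal inference (JCI) framework of \citet{MMC20}, JCI-GSP is the greedy sparsest permutation algorithm (GSP) run with background knowledge. The consistency of GSP \citep{SWU21} is derived from the theorem of \citet{Chi02}, conjectured by \citet{Meek97}, that a DAG can be turned into any of its independence maps by adding arrows and reversing covered arrows. Finally, Chickering's construction has to be inspected to confirm that it respects the background knowledge. The later analysis of GSP by \citet{LAR22} also relies on Chickering's theorem, which is where most of the difficulty lies.

This paper replaces the whole chain by a direct argument:
\begin{itemize}
\item We show that insertion sort carries any minimal I-MAP of a DAG to the DAG itself by covered reversals and deletions (Section~\ref{sec:sort}). The only result quoted is the moral graph criterion for d-separation.
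\item We deduce the full consistency theorem for both algorithms (Section~\ref{sec:consistency}). Background knowledge needs no separate theory, because the sort never moves the intervention nodes. We also do not need the theorem that sparsest permutations identify the equivalence class \citep{RU18}.
\end{itemize}

\section{PRELIMINARIES AND RELATED WORK}

\subsection{Causal DAG model}

Let $\cD$ be a DAG on a finite set $V$, and let $|\cD|$ be its number of arrows. We abbreviate $P\cup\{v\}$ to $P+v$. An arrow $z\to y$ is \emph{covered} if $\pa_\cD(y)=\pa_\cD(z)+z$. A \emph{v-structure} is a pair of arrows $u\to v\leftarrow w$ with $u$ and $w$ distinct and non-adjacent.

For $A\subseteq V$, the set $\an(A)$ consists of $A$ and all its ancestors in $\cD$. The \emph{moral graph} $M(A)$ is the undirected graph on $\an(A)$ in which two nodes are joined if they are adjacent in $\cD$ or have a common child in $\an(A)$. It depends only on $\an(A)$, and it is a subgraph of $M(A')$ whenever $\an(A)\subseteq\an(A')$. The following criterion is often taken as the definition of d-separation.

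\begin{fact}[{\citealp[Proposition~3.25]{Lau96}}]\label{fact:moral}
Distinct nodes $u,v\notin C$ are d-separated given $C$ in $\cD$ if and only if every path from $u$ to $v$ in $M(C+u+v)$ meets $C$.
\end{fact}

\subsection{Interventions}

The true causal DAG $\cG^*$ has node set $[p]=\{1,\dots,p\}$, whose elements we call \emph{system nodes}. There is an observational density $f^\obs$, and there are interventional densities $f^1,\dots,f^K$ with targets $\cI=(I^1,\dots,I^K)$, where $I^k\subseteq[p]$. All these densities factorize according to $\cG^*$, and $f^k$ shares with $f^\obs$ the factor of each node outside $I^k$. The learner is given only subsets $I^k_\kn\subseteq I^k$, which may be empty. Two conditional densities are called equal if they agree almost everywhere on the set where both are defined.

For a DAG $\cG$ on $[p]$, the \emph{$\cI$-DAG} $\cG^\cI$ is obtained by adding source nodes $Z=\{\zeta_1,\dots,\zeta_K\}$ and an arrow $\zeta_k\to i$ for each $i\in I^k$. We use interventional Markov equivalence only through its graphical description.

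\begin{fact}[{\citealp[Theorem~3.9]{YKU18}}]\label{fact:imec}
When the observational distribution is included, as it is here, two DAGs on $[p]$ are $\cI$-Markov equivalent if and only if their $\cI$-DAGs have the same skeleton and v-structures.
\end{fact}

\subsection{Causal structure discovery algorithms}\label{sec:related}

Searching over orderings by swapping consecutive nodes is an old idea \citep{Bou92,TK05}. \citet[Lemma~3.3]{Bou92} already observed that such a swap loses no independence statement exactly when the two nodes are non-adjacent or joined by a covered arrow. The hard part is to show that swaps of these two kinds suffice to reach the true DAG.

Covered reversals were shown to connect equivalent DAGs by \citet{Chi95}, whose proof also selects the first offending node in an ordering. \citet{KBS01} proved Meek's conjecture for DAGs that differ in at most one adjacency, and \citet{Chi02} proved it in general. The work closest to ours in form is that of \citet{MA93}, corrected by \citet{Pen11a} and extended by \citet{Pen11b} to a proof of Meek's conjecture for chain graphs. It also sorts an ordering by consecutive swaps.

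Like Chickering's general proof, those sorting procedures start from the sparse DAG and add arrows to make each reversal covered. One must then prove that the dense DAG is still an independence map after every addition, which Chickering and Pe\~na do by a long case analysis of active paths. We sort in the opposite direction and read every parent set from the true DAG, which stays fixed. No arrow is added, so that analysis does not arise. We have not seen this argument elsewhere.

\section{SORTING A MINIMAL I-MAP}\label{sec:sort}

This section concerns an arbitrary DAG $\cD$ on $V$ and involves no probability. Ancestors, moral graphs and d-separation always refer to $\cD$.

\subsection{Preliminaries}

For $P\subseteq V$ and $v\notin P$, the \emph{boundary} $\bd(v,P)$ is the set of $u\in P$ that are not d-separated from $v$ given $P\setminus\{u\}$. By Fact~\ref{fact:moral},
\begin{equation}\label{eq:bd}
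\bd(v,P)=\{u\in P : M(P+v)\text{ has a path from $v$ to $u$ with no interior node in $P$}\}.
\end{equation}
For a permutation $\pi$ of $V$, the \emph{minimal I-MAP} $\cD_\pi$ is the DAG in which $v$ has parent set $\bd(v,P)$, where $P$ is the set of nodes before $v$. Swapping two consecutive nodes of $\pi$ can change the parent sets of those two nodes only.

The next lemma is standard \citep[see][]{Pea88,Bou92}. We prove it to keep the argument self-contained.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $\bd(v,P)\subseteq Q\subseteq P$, then $\bd(v,Q)=\bd(v,P)$.
\item[(b)] Swapping consecutive nodes of $\pi$ that are non-adjacent in $\cD_\pi$ leaves $\cD_\pi$ unchanged.
\item[(c)] If $\pi$ is a topological order of $\cD$, then $\cD_\pi=\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $C$ be the component of $v$ after $P$ is deleted from $M(P+v)$. By \eqref{eq:bd}, the neighbors of $C$ outside $C$ form the set $\bd(v,P)\subseteq Q$. Each node of $C$ has a directed path to $P+v$, and this path first meets $P+v$ at $v$ or in $\bd(v,P)$. So $C$ and its neighbors lie in $\an(Q+v)$. An edge of $M(P+v)$ at a node $c\in C$ comes from an arrow or from a common child, and such a child is itself a neighbor of $c$. Hence all these edges survive in the subgraph $M(Q+v)$. Thus $C$ is also the component of $v$ after $Q$ is deleted from $M(Q+v)$, and it has the same neighbors there.

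(b) Let the nodes be $z,y$, and let $P$ be the set of nodes before both. They are d-separated given $P$, so $z\notin\bd(y,P+z)$ and $y\notin\bd(z,P+y)$. By (a), $\bd(y,P+z)=\bd(y,P)$ and $\bd(z,P+y)=\bd(z,P)$.

(c) If $P$ is the set of nodes before $v$, then $\an(P+v)=P+v$, and this set contains no child of $v$. So \eqref{eq:bd} gives $\bd(v,P)=\pa_\cD(v)$.
\end{proof}

\subsection{Main results}

The following lemma is the key step.

\begin{lemma}\label{lem:swap}
Suppose that $\pi$ is not a topological order of $\cD$. Let $y$ be the first node of $\pi$ that is an ancestor of an earlier node, let $z$ be the node just before $y$, and let $P$ be the set of nodes before $z$. Let $\tau$ be $\pi$ with $z$ and $y$ swapped.
\begin{enumerate}
\item[(a)] $\an(P+y)$ is a proper subset of $\an(P+z)$.
\item[(b)] If $z\to y$ is an arrow of $\cD_\pi$, then it is covered, and $\cD_\tau$ is a subgraph of the DAG obtained from $\cD_\pi$ by reversing it.
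\end{enumerate}
\end{lemma}

\begin{proof}
By the choice of $y$, we have $y\in\an(P+z)$ and $z\notin\an(P)$. The second statement and acyclicity show that $z$ has no child in $\an(P+z)$. Hence $\an(P+y)\subseteq\an(P+z)\setminus\{z\}$, which gives (a).

Put $M=M(P+z)=M(P+z+y)$. Since $z$ has no child in $\an(P+z)$, its neighbors in $M$ are its parents in $\cD$, and these are pairwise joined in $M$. So \emph{any path of $M$ with $z$ in its interior can skip $z$}.

For $v\in\{y,z\}$, let $B(v)$ be the set of nodes of $P$ that can be reached from $v$ by a path of $M$ with no interior node in $P$. Then \eqref{eq:bd} gives
\begin{align*}
\pa_{\cD_\pi}(z)&=B(z), & \pa_{\cD_\pi}(y)\setminus\{z\}&=B(y),\\
\pa_{\cD_\tau}(z)\setminus\{y\}&\subseteq B(z), & \pa_{\cD_\tau}(y)&\subseteq B(y).
\end{align*}
The second equality holds because paths can skip $z$, and the last inclusion holds because $M(P+y)$ is a subgraph of $M$.

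If $z\to y$ is in $\cD_\pi$, then by \eqref{eq:bd} some path of $M$ joins $y$ to $z$ and avoids $P$. Therefore $B(y)=B(z)$. The first row now says that $z\to y$ is covered, and the second row says that $\cD_\tau$ is contained in the reversed DAG.
\end{proof}

\begin{prop}\label{prop:sort}
Let $Z$ be a set of sources of $\cD$, and let $\pi$ list $Z$ first. A finite sequence of swaps of consecutive nodes outside $Z$ turns $\pi$ into a permutation whose minimal I-MAP is $\cD$. Each swap either leaves the minimal I-MAP unchanged, or reverses a covered arrow between the swapped nodes and then deletes zero or more arrows.
\end{prop}

\begin{proof}
Repeat the swap of Lemma~\ref{lem:swap} as long as the permutation is not a topological order. Each swap has the stated effect, by Lemmas~\ref{lem:basic}(b) and~\ref{lem:swap}(b). The node $y$ has an earlier descendant, which is not a source and so comes after $Z$. Hence $z$ and $y$ also come after $Z$.

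A swap changes only one prefix of the permutation, replacing $P+z$ by $P+y$. By Lemma~\ref{lem:swap}(a), the sum of $|\an(Q)|$ over all prefixes $Q$ strictly decreases. The process therefore ends at a topological order, and Lemma~\ref{lem:basic}(c) applies.
\end{proof}

\begin{example}
Let $\cD$ be $\zeta\to1\to3\leftarrow2$, and start from $(\zeta,3,1,2)$. The minimal I-MAP has the arrows $\zeta\to3$, $\zeta\to1$, $3\to1$, $3\to2$ and $1\to2$. The first swap gives $(\zeta,1,3,2)$; it reverses $3\to1$ and deletes $\zeta\to3$. The second gives $(\zeta,1,2,3)$; it reverses $3\to2$ and deletes $1\to2$, leaving $\cD$.
\end{example}

\begin{remark}[Meek's conjecture]\label{rem:meek}
Let $\cH$ be a DAG on $V$ all of whose d-separations hold in $\cD$, and let $\pi$ be a topological order of $\cH$. By definition, $\cD_\pi$ is a subgraph of $\cH_\pi$, and $\cH_\pi=\cH$ by Lemma~\ref{lem:basic}(c). Delete the surplus arrows and apply Proposition~\ref{prop:sort} with $Z=\emptyset$. This turns $\cH$ into $\cD$ by deletions and covered reversals, as Meek conjectured. We do not need this consequence below, and we do not claim Chickering's bound on the number of operations.
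\end{remark}

\section{THE ALGORITHMS AND THEIR CONSISTENCY}\label{sec:consistency}

We now apply Proposition~\ref{prop:sort} to the true $\cI$-DAG. It remains to check that both algorithms compute its minimal I-MAPs and allow the reversals that the sort makes.

\subsection{Preliminaries}

We first recall the algorithms of \citet{SWU20}.

\paragraph{UT-IGSP.} For a permutation $\pi$ of $[p]$, the DAG $\cG_\pi$ has an arrow $j\to i$ when $j$ precedes $i$ and $X_i,X_j$ are dependent under $f^\obs$ given the other predecessors of $i$. Set
\[
T^k_\pi=\{i : f^k(x_i\mid x_{\pa_{\cG_\pi}(i)})\neq f^\obs(x_i\mid x_{\pa_{\cG_\pi}(i)})\}.
\]
The estimated targets are $I^k_\pi=I^k_\kn\cup T^k_\pi$, and the score is $S(\pi)=|\cG_\pi|+\sum_k|I^k_\pi|$. The algorithm may reverse an arrow $z\to y$ if it is \emph{$\cI$-covered}: it is covered in $\cG_\pi$, and $y\in T^k_\pi$ for every $k$ with $z\in I^k_\kn$.

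\paragraph{JCI-GSP.} Let $g$ be the uniform mixture of the $K+1$ regimes, with $\zeta_k$ recorded as the indicator of regime $k$. All indicators are zero in the observational regime. For a permutation of $Z\cup[p]$, the DAG $\cG^\joint_\pi$ has an arrow from $u$ to a later node $v$ when they are dependent under $g$ given the other predecessors of $v$. In addition, all pairs in $Z$, and all pairs $\zeta_k,i$ with $i\in I^k_\kn$, are forced to be adjacent. The score is $|\cG^\joint_\pi|$ if $Z$ comes first, as it does initially, and is infinite otherwise. The algorithm may reverse covered arrows. It reports the subgraph on $[p]$, with the children of $\zeta_k$ in $[p]$ as the $k$th target set.

\paragraph{The search.} In either algorithm, a \emph{move} reverses a permitted arrow, takes a topological order of the resulting DAG, and computes the graph of that order. The algorithm searches depth-first for a sequence of moves leading to a strictly smaller score. If it finds one, it restarts from there. Otherwise it returns the current permutation.

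\medskip
The hypothesis is Assumption~2 of \citet{SWU20}.

\begin{assumption}[$\cI$-faithfulness]\label{ass:faith}
The conditional independences of $f^\obs$ are exactly the d-separations of $\cG^*$. Moreover, for every $k$ and all disjoint $A,C\subseteq[p]$, we have $f^k(x_A\mid x_C)=f^\obs(x_A\mid x_C)$ exactly when $A$ and $\zeta_k$ are d-separated given $C\cup(Z\setminus\{\zeta_k\})$ in $(\cG^*)^\cI$.
\end{assumption}

\subsection{Main results}

From now on $\cD=(\cG^*)^\cI$, and a permutation of $[p]$ is extended by listing $Z$ first. The order within $Z$ has no effect on $\cD_\pi$, and in $\cG^\joint_\pi$ it only orients the arrows inside $Z$.

\begin{lemma}\label{lem:dictionary}
Under Assumption~\ref{ass:faith}, the following hold for every permutation $\pi$ of $[p]$.
\begin{enumerate}
\item[(a)] $\cD_\pi$ consists of $\cG_\pi$ and the arrows $\zeta_k\to i$ for $i\in I^k_\pi$. Thus $S(\pi)=|\cD_\pi|$.
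\item[(b)] $\cG^\joint_\pi$ consists of $\cD_\pi$ and a complete DAG on $Z$. Thus its score is $|\cD_\pi|+\binom K2$.
\item[(c)] Both algorithms may reverse any arrow between system nodes that is covered in $\cD_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The nodes of $Z$ are sources of $\cD$, so by \eqref{eq:bd} there are no arrows among them in $\cD_\pi$. For the same reason, conditioning on $Z$ blocks every path of $\cD$ through $Z$ and opens no collider. Hence two system nodes are d-separated given $Z\cup C$ in $\cD$ exactly when they are d-separated given $C$ in $\cG^*$. For $i\in[p]$, $C\subseteq[p]\setminus\{i\}$ and $j\in C$, Assumption~\ref{ass:faith} therefore gives
\begin{align}
j\in\bd(i,Z\cup C)&\iff X_i,X_j\text{ are dependent given }X_{C\setminus\{j\}}\text{ under }f^\obs,\label{eq:ci}\\
\zeta_k\in\bd(i,Z\cup C)&\iff f^k(x_i\mid x_C)\neq f^\obs(x_i\mid x_C).\label{eq:inv}
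\end{align}
Taking $C$ to be the system nodes before $i$ in \eqref{eq:ci} shows that $\cD_\pi$ restricts to $\cG_\pi$ on $[p]$. Lemma~\ref{lem:basic}(a) then gives $\pa_{\cD_\pi}(i)=\bd(i,Z\cup\pa_{\cG_\pi}(i))$. By \eqref{eq:inv}, the set of children of $\zeta_k$ in $\cD_\pi$ is therefore $T^k_\pi$. If $i\in I^k_\kn$, then $\zeta_k\to i$ is in $\cD$, and hence in $\cD_\pi$ by \eqref{eq:bd}. So $T^k_\pi=I^k_\pi$.

(b) Two system variables are independent under $g$ given $X_C$ and all indicators exactly when they are independent given $X_C$ in every regime. This is equivalent to their independence given $X_C$ under $f^\obs$, since $f^\obs$ is faithful to $\cG^*$ and every $f^k$ is Markov to $\cG^*$.

Next, condition on all indicators other than $\zeta_k$. If one of them equals $1$, then $\zeta_k$ is constant. Otherwise $\zeta_k$ selects between $f^\obs$ and $f^k$. So $X_i$ is independent of $\zeta_k$ given $X_C$ and the other indicators exactly when $f^k(x_i\mid x_C)=f^\obs(x_i\mid x_C)$.

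By \eqref{eq:ci} and \eqref{eq:inv}, the tests under $g$ thus give each system node its parents in $\cD_\pi$. The forced arrows $\zeta_k\to i$ are already among these, by (a).

(c) Let $z\to y$ be such an arrow. It is covered in $\cG_\pi$ by (a) and in $\cG^\joint_\pi$ by (b). If $z\in I^k_\kn$, then $\zeta_k$ is a parent of $z$ in $\cD_\pi$, hence also of $y$, and so $y\in T^k_\pi$.
\end{proof}

\begin{thm}[{\citealp[Theorem~1]{SWU20}}]\label{thm:main}
Suppose that Assumption~\ref{ass:faith} holds. For any known targets $I^k_\kn\subseteq I^k$ and any starting permutation, UT-IGSP and JCI-GSP terminate. Each returns the true targets $I^1,\dots,I^K$ and a DAG that is $\cI$-Markov equivalent to $\cG^*$.
\end{thm}

\begin{proof}
The score starts as a nonnegative integer and drops at every restart, so the algorithm stops at some $\pi$. This permutation has finite score, so it lists $Z$ first.

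Apply Proposition~\ref{prop:sort} to $\pi$ and ignore the swaps that leave the graph unchanged. This gives a sequence of minimal I-MAPs from $\cD_\pi$ to $\cD$. Each step reverses a covered arrow between system nodes and possibly deletes arrows. By Lemma~\ref{lem:dictionary}, each step is a move of the algorithm, and the score is the number of arrows up to an additive constant. The first deletion would give a score below that of $\pi$, and the algorithm would not have stopped. Hence there are no deletions: $\cD$ arises from $\cD_\pi$ by covered reversals between system nodes alone.

These reversals do not touch the arrows out of $Z$. So $I^k_\pi=I^k$ for all $k$, and $\cD_\pi=(\cG_\pi)^\cI$. They preserve the skeleton. They also preserve the v-structures, because a covered arrow lies in no v-structure and is still covered after it is reversed. By Fact~\ref{fact:imec}, $\cG_\pi$ is $\cI$-Markov equivalent to $\cG^*$. By Lemma~\ref{lem:dictionary}(a) and (b), both algorithms report $\cG_\pi$ and the sets $I^k_\pi$.
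\end{proof}

For fixed $p$ and $K$, the algorithms can ask only finitely many independence and invariance questions. If each is decided from samples by a consistent test, then with probability tending to one all answers are correct, and the conclusion of Theorem~\ref{thm:main} holds.

\begin{remark}[Choice of topological order]
The proof does not depend on which topological order, with $Z$ first, an implementation takes in a move. Consider a step of the sort that leads to $\tau$, and let $\cH\supseteq\cD_\tau$ be the DAG after the reversal and before the deletions. Any topological order of $\cH$ can be reached from $\tau$ by swapping consecutive nodes that are non-adjacent in $\cH$. By Lemma~\ref{lem:basic}(b), all these orders have the same minimal I-MAP $\cD_\tau$.
\end{remark}

\section{DISCUSSION}

The consistency of UT-IGSP and JCI-GSP comes down to one property of moral graphs: the neighbors of a childless node form a clique. This property makes each step of insertion sort either invisible to the algorithms or a move that they allow. The score never rises along the way, so the proof also covers searches restricted to weakly decreasing sequences of moves. The case $K=0$ is the consistency of GSP under faithfulness.

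The sort uses the true ancestor relation. It shows that an improving sequence exists whenever the current answer is wrong, but it does not tell the learner how to find one quickly. It would be interesting to know whether a similar sorting rule applies to ancestral graphs, which allow latent confounders.

\end{document}
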